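# The Price of Deciding Late

Claude

*Autonomous unpublished manuscript*

## Tight Uncertainty/Time Trade-Offs for Packing Linear Programs

**Abstract.** Suppose that each constraint coefficient of a packing linear program is known in advance only up to a bounded factor. Kenyon and Sellmann showed that a table of backup solutions may then need exponential size. We determine how fast a solution can be produced when other kinds of preparation are allowed.

Let the program have at most $n$ rows and $n$ columns, and let $C$ be the product of the uncertainty factors of the matrix and the right hand side. We give a polynomial-time preparation after which a randomized lookup finds an $\epsilon$-approximation, for $\epsilon\le1$ and any objective, in expected time $O(Cn\log n/\epsilon^2)$. We also prove a matching unconditional lower bound. For $C\ge2$ and $n^{-0.49}\le\epsilon\le2^{-13}$, the optimal worst-case lookup time in the unit-cost model is $\Theta(\min\{n^2,\,Cn\log n/\epsilon^2\})$, even with unlimited preparation.

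## 1 Introduction

Consider the operator of a computing center who must divide resources among many kinds of jobs. The evening before, she knows each capacity and each consumption rate to within a factor of two, and she has no idea what the jobs will pay. In the morning she can look up any of these numbers, but there is no time to read them all. How much of the morning's work can be done the night before?

Kenyon and Sellmann [9] proposed to precompute a set of solutions, called a *prearrangement*, that contains a near-optimal one for every scenario. For packing programs with positive ranges, they showed that polynomially many solutions suffice if only a constant number of coefficients change more than marginally. They also showed that exponentially many may be needed if all capacities can change by a factor of two.

That lower bound concerns the size of a table. The purpose of the table is to respond in sublinear time, and the bound does not say whether this is still possible when all coefficients change. We show that it is, and we determine the cost.

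**Related Work:** Sets of solutions that approximate a family of programs are studied in parametric optimization [7, 12]. The polynomial size bounds there assume a constant number of parameters, whereas we allow $n^2$.

Grigoriadis and Khachiyan [6] solve $n\times n$ zero-sum games with bounded payoffs to additive error $\epsilon$ in randomized time $\tilde O(n/\epsilon^2)$. Applied to packing programs, this time grows with the width of the program. The work closest to ours is by Koufogiannakis and Young [10]. They obtain relative error $\epsilon$ for any packing program with $E$ nonzero entries in time $O(E+n\log n/\epsilon^2)$. The term $E$ pays for sorting the matrix and for deleting satisfied columns during the run. The deletions depend on the scenario, so they cannot simply be done in advance.

Known lower bounds on the number of entries read include $\Omega(n/\epsilon^2)$ for linear classification [1] and $\Omega(n\min\{\log n,1/\epsilon\})$ for constant-sum games [3]. Diakonikolas and Kornowski [2] recently gave nearly tight bounds for deterministic packing algorithms that use whole matrix-vector products. To our knowledge, the value of knowing intervals in advance has not been determined in any of these models.

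**Contribution:** Let the entries of the matrix be known up to a factor $C_A$ and those of the right hand side up to a factor $C_b$. Put $C=C_AC_b$.

- After polynomial preparation, time $O(Cn\log n/\epsilon^2)$ suffices for $\epsilon\le1$. Nothing needs to be known about the objective (Theorem 1). This appears to be new even for $C=1$, where it removes the term $E$ from repeated optimization over a fixed packing polytope.
- For $C\ge2$ and $n^{-0.49}\le\epsilon\le2^{-13}$, this bound is optimal up to a constant factor, including the logarithm, until it reaches $n^2$ (Theorem 2 and Corollary 1). For a large approximation ratio $\alpha$, in the range given in Corollary 1, the optimal time is $\Theta(Cn\log n/\alpha)$.
- Under the Online Matrix-Vector conjecture, with polynomial preparation and $n^{\Omega(1)}\le C\le n$, the linear dependence on $C$ cannot be polynomially improved for any split of $C$ into $C_A$ and $C_b$ (Theorem 3).
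- Guaranteed feasibility, mixed signs in the matrix, and integer variables each force $\Omega(n^2)$ time in the worst case (Theorem 4).

Our lookups differ from those of [9] in two ways: they assemble a solution instead of pointing to a stored one, and they may fail with small probability.

The algorithm takes the coupling of primal and dual steps from [6], and non-uniform increments and sampled weight updates from [5, 10]. The new ingredient is a single stored solution, an approximately proportionally fair point in the sense of Nash's bargaining solution [11]. Together with a self-adjusting perturbation of the objective, it makes column deletion unnecessary.

## 2 Uncertain Packing Programs

Inequalities between vectors or matrices are componentwise. For $v\ge0$, we write $|v|$ for the sum of its entries.

**Definition 1 (Packing ULP and Spread).** *A* packing ULP *(uncertain linear program) of size $n\ge3$ consists of matrices $0\le\underline A\le\overline A$ with at most $n$ rows and $n$ columns, and vectors $0<\underline b\le\overline b$. The two matrices have the same zero entries and no zero column. A* scenario *is a program*
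$$\max\{p\cdot x: Ax\le b,\ x\ge0\}$$
*with $\underline A\le A\le\overline A$, $\underline b\le b\le\overline b$, and arbitrary $p$. An* $\epsilon$-approximation *is a feasible $x$ with $(1+\epsilon)\,p\cdot x\ge OPT$.*

*Let $C_A=\max\overline a_{ij}/\underline a_{ij}$ over the nonzero entries, and let $C_b=\max\overline b_i/\underline b_i$. The* spread *is $C=C_AC_b$.*

The conditions on $A$ and $b$ are the range-positivity of [9], with zero capacities and unconstrained variables excluded.

**Definition 2 (Lookup Scheme).** *A* lookup scheme *has a deterministic preparation phase, which sees only the intervals, and a randomized lookup, which can read any coefficient of the scenario. Each such read is a* probe. *In every scenario, the lookup must output an $\epsilon$-approximation with probability at least $2/3$. The* lookup time *is the expected number of steps in the worst scenario. Probes, memory accesses, arithmetic operations, comparisons and uniform random draws take one step each.*

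**Theorem 1.** *Every packing ULP of spread $C$ has a lookup scheme whose preparation takes polynomial time and depends on neither $p$ nor $\epsilon$. The lookup succeeds with probability at least $1-3/n^2$, and the lookup time is*
$$O(Cn\log n/\epsilon^2)\ \text{ for }\epsilon\le1,\qquad O((1+C/\epsilon)\,n\log n)\ \text{ for }\epsilon>1.$$
*For $\epsilon\le1$, a successful lookup also returns a feasible dual solution of cost at most $(1+\epsilon)OPT$.*

**Proof:** Put $M_{ij}=a_{ij}/b_i$ and $U_{ij}=\overline a_{ij}/\underline b_i$. The constraints read $Mx\le\mathbf 1$. The matrix $U$ is known in advance, and $U/C\le M\le U$. Let $u_j=\max_iU_{ij}$.

**Prearrangement:** We compute a vector $z>0$ such that
$$Uz\le\mathbf 1\qquad\text{and}\qquad\sum_jx_j/z_j\le2n\|Ux\|_\infty\ \text{ for all }x\ge0.\tag{1}$$
Start from $z_j=1/(nu_j)$. Find a vertex $x$ of $\{x\ge0:Ux\le\mathbf 1\}$ that maximizes $\sum_jx_j/z_j$. If the maximum exceeds $2n$, replace $z$ by $(2nz+x)/(2n+1)$ and repeat.

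Each replacement preserves $Uz\le\mathbf1$ and multiplies $\prod_jz_j$ by at least
$$\Big(1+\frac1{2n}\Big)^{-n}\Big(1+\sum_j\frac{x_j}{2nz_j}\Big)\ge2e^{-1/2}>1.2.$$
Since $z_j\le1/u_j$, the product can grow by at most $n^n$ in total. So (1) holds after $O(n\log n)$ linear programs, all of polynomial size.

We store $z$, each column $j$ sorted by decreasing $U_{ij}$, and each row $i$ sorted by decreasing $U_{ij}z_j$.

**Solution Lookup:** Assume first that $\epsilon\le1$. Replace the negative entries of $p$ by zero, and set those variables to zero in the output. If now $p=0$, return zero. Otherwise let
$$\delta=1/\lceil10/\epsilon\rceil,\qquad N=7\delta^{-2}\ln n,\qquad Q=n^7e^{\delta N}.$$
Start with primal and dual vectors $x=0$ and $y=0$, row weights $q=\mathbf 1$, column weights $w=\mathbf 1$, and a scalar $\tau=\tau_0:=\max_jp_jz_j/n$. The current $\tau$ defines
$$\hat p_j=p_j+\delta\tau/z_j,\qquad r_j=1+\tau u_j/\hat p_j,$$
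which we evaluate on demand. Since $u_jz_j\le 1$, we have $1\le r_j\le1+1/\delta$.

Repeat the following until $|q|\ge Q$ or $|w|\le n^4/Q$.

1. Independently draw a row $i$ with probability $q_i/|q|$, a column $j$ with probability $w_jr_j/W$, where $W=\sum_lw_lr_l$, and a uniform $\beta\in(0,1]$.
2. Let $\xi=\tau/(r_j\hat p_j)$. Add $\xi$ to $x_j$, and add $\hat p_j\xi=\tau/r_j$ to $y_i$.
3. For each row $k$ with $M_{kj}\xi\ge\beta$, multiply $q_k$ by $1+\delta$.
4. For each column $l$ with $M_{il}z_l/r_j\ge\beta$, multiply $w_l$ by $p_l/\hat p_l$.
5. Add $\xi(p_j-\tau/z_j)/(4n)$ to $\tau$.

Return $\hat x=x/((1+\delta)^3N)$ and the dual vector with entries $y_i/(Nb_i)$.

By the choice of $\xi$,
$$u_j\xi+1/r_j=1.\tag{2}$$
By (1) and (2), the numbers compared with $\beta$ in steps 3 and 4 are at most 1. They are therefore the probabilities of the updates.

Put $f=\xi p_j/(4n\tau)$ and $g=\xi/(4nz_j)$. Then $f\le1/(4nr_j)\le1/2$. Applying (1) to the $j$th unit vector gives $g\le1/(4nu_jz_j)\le1/2$. Step 5 replaces $\tau$ by
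$$\tau(1+f-g)=(1-g)\tau+g\,p_jz_j.\tag{3}$$
Hence $0<\tau\le n\tau_0$ throughout.

**Correctness:** We claim that the following are supermartingales, for every row $k$ and every column $l$ with $p_l>0$:
$$|q|\,|w|,\qquad q_k^{-1}\exp\Big(\frac{\delta(Mx)_k}{1+\delta}\Big),\qquad w_l^{-1}\exp\Big(-\frac{\delta(M^Ty)_l}{p_l}\Big).\tag{4}$$

For the first, let $G=(\delta\tau/W)\sum_{k,l}q_kM_{kl}w_l/\hat p_l$. The expected increase of $|q|$ in one iteration is
$$\sum_j\frac{w_jr_j}{W}\sum_k\delta q_k\frac{M_{kj}\tau}{r_j\hat p_j}=G.$$
The expected decrease of $|w|$ is
$$\sum_j\frac{w_jr_j}{W}\sum_i\frac{q_i}{|q|}\sum_l\frac{M_{il}z_l}{r_j}\cdot\frac{w_l\,\delta\tau}{z_l\hat p_l}=\frac{|w|}{|q|}\,G.$$
So the first-order changes of $|q||w|$ cancel in expectation, and the cross term is never positive.

For the other two, condition on $i$ and $j$. The load $(Mx)_k$ grows by $s=M_{kj}\xi$, and $q_k^{-1}$ is multiplied in expectation by $1-\delta s/(1+\delta)$. The quantity $(M^Ty)_l/p_l$ grows by $s'=M_{il}\tau/(r_jp_l)$, and $w_l^{-1}$ is multiplied in expectation by $1+\delta s'$. The claim follows from $1+t\le e^t$.

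We show below that the loop stops almost surely. By optional stopping and Markov's inequality, with probability at least $1-3/n^2$ the first quantity in (4) ends at most $n^4$ and all the others end at most $n^3$. Assume this.

Since $q_k\le2Q$, we get
$$\frac{\delta (Mx)_k}{1+\delta}\le\delta N+11\ln n\le\delta N(1+2\delta).$$
Thus $Mx\le(1+\delta)^3N\mathbf 1$, and $\hat x$ is feasible.

Under either stopping rule we have $|w|\le n^4/Q=n^{-3}e^{-\delta N}$. This gives $M^Ty\ge Np$. So the dual vector is feasible, and its cost $D=|y|/N$ is at least $OPT$.

Summing step 5 over all iterations gives
$$\sum\xi\tau/z_j\le p\cdot x+4n\tau_0\le p\cdot x+4D,$$
because $z$ is feasible and so $n\tau_0\le OPT$. Therefore
$$ND=\sum\xi\hat p_j\le(1+\delta)\,p\cdot x+4\delta D.$$
As $N-4\delta\ge N/(1+\delta)$, we conclude that $D\le(1+\delta)^5\,p\cdot\hat x\le(1+\epsilon)\,p\cdot\hat x$.

**Complexity:** Cut the run off after any fixed number of iterations, and let $H=\|Ux\|_\infty$ at its end. The second supermartingale gives
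$$\mathbb E\exp\Big(\frac{\delta\|Mx\|_\infty}{1+\delta}\Big)\le2nQ.$$
By Jensen's inequality and $U\le CM$, we get $\mathbb E H=O(CN)$.

By (1), the sum of $g$ over all iterations is at most $H/2$. Moreover,
$$\ln(1+f-g)\ge\ln(1+f)+\ln(1-g)\ge f/2-2g.$$
With (3) and $\tau\le n\tau_0$, this gives $\sum f\le2H+2\ln n$. In particular, the total variation $V$ of $\ln\tau$ is $O(H+\log n)$.

We have $1/r_j=4n(f+\delta g)$ and $\sum u_j\xi\le|Ux|\le nH$. By (2), the number of iterations is therefore $O(nH+n\log n)$.

For step 3, we scan the sorted column while $U_{kj}\xi\ge\beta$ and probe only those entries. Given $j$, their expected number is $\xi\sum_kU_{kj}$, and these numbers sum to at most $nH$ over the run. For step 4, we scan the sorted row while $U_{il}z_l/r_j\ge\beta$. By (1), at most one entry qualifies in expectation.

It remains to implement step 1. To sample in proportion to weights $\omega_j$, keep an array in which $j$ occurs $k_j\ge\omega_j/\theta$ times. Pick a uniform cell and accept its index with probability $\omega_j/(k_j\theta)$. This takes $O(1)$ expected trials if there are $O(n)$ cells and the total weight is $\Omega(n\theta)$.

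We divide the run into epochs, and mark values at the start of the current epoch by a prime.

- For rows, use $\theta=|q'|/n$ and $k_i=\lceil q_i/\theta\rceil$, appending cells as $q$ grows.
- For columns, use $\theta=W'/n$ and $k_j=\lceil2w'_jr'_j/\theta\rceil$.

An epoch ends when $|q|\ge2|q'|$, or $\sum_jw_jr'_j\le W'/2$, or $|\ln(\tau/\tau')|\ge\ln2$. These tests take constant time per update. Since $|\ln(r_j/r'_j)|\le|\ln(\tau/\tau')|$, both arrays meet the requirements throughout the epoch, at a cost of $O(n)$ per epoch.

The first rule fires $O(\ln Q)$ times and the third $O(V)$ times. Over an epoch, $\ln W$ grows by at most $|\ln(\tau/\tau')|$, less $\ln2$ if the second rule fired. Initially $W\le2n/\delta$, and $W>1/Q$ until the last iteration. So the second rule fires $O(\ln Q+V)$ times.

The expected time is thus $O(n\,\mathbb EH+nN)=O(CnN)$. This bound does not depend on the cutoff. It therefore holds for the whole run, which stops almost surely.

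Finally, let $\epsilon>1$. Put $\kappa=\min\{1,(1+\epsilon)/(2C)\}$, and let $M^*$ be the entrywise maximum of $M$ and $\kappa U$. Then $\kappa U\le M^*\le U$ and $M\le M^*\le\frac{1+\epsilon}2M$. The procedure above finds a 1-approximation for $M^*$ in time $O(\kappa^{-1}n\log n)$, and this is an $\epsilon$-approximation for $M$. □

## 3 Limits of Preparation

We now show that no preparation can do better. The hard instances contain a few rows that are heavier than the rest. They cost little in value, but a feasible solution must respect every one of them. The lookup must therefore examine a typical row until it is almost certain that the row is not heavy. Logarithmic factors arise for a similar reason in computation with noisy information [4].

We use the following result of Marcus, Spielman and Srivastava [13], obtained by repeated 2-lifts of $K_{d,d}$. For all $d\ge3$ and $t\ge0$, there is a simple $d$-regular bipartite graph with $d2^t$ vertices per side whose biadjacency matrix has second singular value at most $2\sqrt{d-1}$.

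**Theorem 2.** *Fix $0<\gamma<1/2$ and let $n$ be sufficiently large. Put $\eta=\epsilon/(1+\epsilon)$, and assume*
$$n^{-1/2+\gamma}\le\epsilon\le n^{1-\gamma},\qquad\max\{2,2^{14}\epsilon\}\le C\le\frac{\eta^2n}{40\ln n}.$$
*There is a packing ULP of size $n$, with $C_A=C$ and $C_b=1$, on which every lookup scheme needs*
$$\Omega\Big(\frac{C(1+\epsilon)}{\epsilon^2}\,n\log n\Big)$$
*expected probes in some scenario. This holds with unlimited preparation and with the objective known in advance. The implied constant depends only on $\gamma$.*

**Proof:** Let $\alpha=1+\epsilon$ and $K=C\alpha/\epsilon^2$, so that $\alpha K=C/\eta^2$. Set
$$d=\lceil10\alpha K\ln n\rceil,\quad\lambda=2^{14}\epsilon,\quad\rho_0=\frac1{4C},\quad\rho_1=(1+\lambda)\rho_0,\quad\pi=\frac{C}{2^{17}\alpha d},$$
and let $\mu=1+(C-1)\rho_0\le2$. The assumptions give $d\le n/2$, $\alpha\le C$, $\rho_1\le1/2$, $\pi\lambda\le1$ and $\pi=o(1)$.

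**Construction:** Take a graph as above with $\nu=d2^t\in(n/4,n/2]$ vertices per side. Let $S_1,\dots,S_\nu$ be the neighborhoods of the vertices on one side. The ULP is
$$\max\sum_{j=1}^\nu x_j\quad\text{s.t.}\quad\sum_{j\in S_i}a_{ij}x_j\le(\mu+\eta)d\ \ (1\le i\le\nu),\qquad0\le x\le\mathbf 1,$$
with $a_{ij}\in[1,C]$. Below, "row" means one of the $\nu$ uncertain rows.

We draw a random scenario. Each row is independently *heavy* with probability $\pi$, and *light* otherwise. Each entry receives an independent uniform label in $[0,1]$. The entry equals $C$ if its label is at most $\rho_0$, or if its row is heavy and its label lies in $(\rho_0,\rho_1]$. In the latter case we call it *extra*. All other entries equal 1.

With probability at least $15/16-o(1)$, the following three statements hold.

- *With the extra entries reset to 1, every row sum is at most $(\mu+\eta)d$.* A violation requires a $\mathrm{Bin}(d,\rho_0)$ variable to exceed its mean by a factor $1+4\eta$. By Chernoff's bound, this has probability at most $\exp(-2d\eta^2/(3C))\le n^{-6}$.
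- *Every column sum is at most $3d$.* The entries of a column are independent, and each equals $C$ with probability $\rho_0(1+\pi\lambda)\le1/(2C)$. A violation requires more than $2d/C$ such entries, which has probability at most $n^{-9}$.
- *There are at most $\eta\nu/2$ extra entries.* Their expected number is $\nu\pi d\lambda\rho_0=\eta\nu/32$.

Call such a scenario *regular*. In a regular scenario, the indicator vector of the columns without extra entries is feasible, so $OPT\ge(1-\eta/2)\nu$. Since $1/\alpha=1-\eta$, every $\epsilon$-approximation then satisfies
$$0\le x\le\mathbf 1,\qquad\bar x:=|x|/\nu\ge\max\{1-2\eta,\ 1/(2\alpha)\}.\tag{5}$$

Let $T=2^{-32}\gamma\,\nu K\ln n$, and suppose that some lookup makes at most $T/6$ expected probes in every scenario. Stop it before it exceeds $T$ probes, and fix its random choices in the best way. We obtain a deterministic algorithm that succeeds on the random scenario with probability at least $1/2$. We may assume that it never repeats a probe and always outputs some $x\in[0,1]^\nu$. We show that its success probability is in fact at most $1/16+o(1)$.

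**Most rows are neglected:** The *transcript* is the list of probes and answers. It determines $x$. Let $P_i\subseteq S_i$ be the positions probed in row $i$. Let $R_i$ be the probability of the values seen there under a light row, divided by their probability under a heavy row. Put
$$\chi=\frac{(\rho_1-\rho_0)^2}{\rho_1(1-\rho_1)}\le\frac{\lambda^2}{2C(1+\lambda)}\le\frac{2^{27}}K.$$
Call row $i$ *neglected* if it satisfies the following conditions, all of which are determined by the transcript.

- (a) $|P_i|\le10T/\nu$.
- (b) $\sum_{j\in S_i}x_j\ge d/(4\alpha)$.
- (c) $\sum_{j\in P_i}a_{ij}(1-x_j)+\mu\sum_{j\in S_i\setminus P_i}(1-x_j)\le100\eta d$.
- (d) $\sum_{j\in P_i}(\mu-a_{ij})\le\eta d$.
- (e) $R_i\le(1+\chi)^{|P_i|}\ln n$.

At most $\nu/10$ rows violate (a).

Suppose that the scenario is regular and (5) holds. The singular value bound gives
$$\sum_i\Big(\sum_{j\in S_i}x_j-d\bar x\Big)^2\le4d\|x\|_2^2\le4d\nu\bar x.$$
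A row that violates (b) contributes at least $(d\bar x/2)^2$ to this sum. So there are at most $32\alpha\nu/d=o(\nu)$ such rows. The left sides of (c) sum to at most $(3d+2d)\cdot2\eta\nu$, so at most $\nu/10$ rows violate (c).

For (d) and (e), condition only on row $i$ being light. As the algorithm runs, the sum in (d) is a martingale whose final second moment is at most $dC^2\rho_0$. So (d) fails with probability at most $C/(4\eta^2d)=o(1)$. Each probe in the row multiplies $R_i$ by a factor with conditional mean
$$\frac{\rho_0^2}{\rho_1}+\frac{(1-\rho_0)^2}{1-\rho_1}=1+\chi.$$
Hence $R_i(1+\chi)^{-|P_i|}$ is a martingale of mean 1, and (e) fails with probability at most $1/\ln n$.

A row is heavy with probability $o(1)$. By Markov's inequality, with probability $1-o(1)$ at most $\nu/10$ rows violate (d) or (e). Altogether, outside an event of probability $1/16+o(1)$, success implies that at least $\nu/2$ rows are neglected.

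**Some neglected row is violated:** Fix a transcript with at least $\nu/2$ neglected rows. Conditioning on it fixes the values of certain entries, so the rows remain independent.

Let $i$ be a neglected row. By (a), $\chi|P_i|\le(\gamma/2)\ln n$. By Bayes' rule and (e), the row is heavy with conditional probability
$$\frac\pi{\pi+(1-\pi)R_i}\ge\frac{\pi\,n^{-\gamma/2}}{\ln n}.\tag{6}$$

Suppose that it is heavy, and let $X=\sum_{j\in S_i\setminus P_i}x_j$. By (a), $|P_i|\le d/(8\alpha)$. So (b) gives $X\ge d/(8\alpha)$, and thus $\lambda X/16\ge128\eta d$.

The unprobed entries are independent, with mean $\mu+(C-1)\lambda\rho_0\ge\mu+\lambda/8$. Adding (c) and (d) gives
$$\sum_{j\in P_i}a_{ij}x_j+\mu X\ge\mu d-101\eta d.$$
The conditional mean of the row's load is therefore at least
$$\mu d-101\eta d+\lambda X/8\ >\ (\mu+\eta)d+\lambda X/16.$$
Its variance is at most $C^2\rho_1X$. By Chebyshev's inequality, the row is satisfied with probability at most
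$$\frac{64C(1+\lambda)}{\lambda^2X}\le\frac{64K}X\le\frac{512\alpha K}d\le\frac12.$$

By (6) and independence, $x$ is feasible with conditional probability at most
$$\exp\Big(-\frac{\nu\pi\,n^{-\gamma/2}}{4\ln n}\Big).$$
We have $\nu\pi=\Omega(n\eta^2/(\alpha\log n))$ and $\alpha/\eta^2\le8\max\{\epsilon,\epsilon^{-2}\}\le8n^{1-\gamma}$. So $\nu\pi=\Omega(n^\gamma/\log n)$, and the probability above is $o(1)$. The algorithm succeeds with probability at most $1/16+o(1)$, a contradiction. □

**Corollary 1.** *Fix $0<\gamma<1/2$. For large $n$, the optimal worst-case lookup time over packing ULPs of size $n$ and spread at most $C$ is*

- *$\Theta(\min\{n^2,\ Cn\log n/\epsilon^2\})$, if $C\ge2$ and $n^{-1/2+\gamma}\le\epsilon\le2^{-13}$;*
- *$\Theta(Cn\log n/\alpha)$ for the ratio $\alpha=1+\epsilon$, if $2\le\alpha\le n^{1-\gamma}$ and $2^{14}\alpha\le C\le n/(160\ln n)$.*

**Proof:** Combine Theorems 1 and 2. In the first case, reading the whole scenario and running the algorithm of [10] takes time $O(n^2+n\log n/\epsilon^2)=O(n^2)$. If $C$ exceeds $\eta^2n/(40\ln n)$, then Theorem 2, applied with that smaller spread, gives $\Omega(n^2)$. □

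In particular, if the ranges of matrix entries may start at zero, the lookup time is $\Omega(n^2)$ for small constant $\epsilon$. Such ranges contain ranges of every spread.

When only $b$ is uncertain, $n$ probes reveal all the constraints. Counting probes therefore cannot explain the factor $C_b$, and we turn to a computational assumption.

The Online Matrix-Vector (OMv) conjecture says that, for every $c>0$, an $m\times m$ Boolean matrix cannot be multiplied with $m$ vectors arriving online in time $O(m^{3-c})$ and with error probability at most $1/3$. Henzinger et al. [8, Section 2] show that it implies the same bound for $m$ online Boolean queries $u^TBv$, even after polynomial preprocessing of $B$. In the next theorem, the conjecture and the lookup refer to the same machine model.

**Theorem 3.** *Assume the OMv conjecture. Fix $\gamma_A,\gamma_b\ge0$ with $0<\gamma:=\gamma_A+\gamma_b\le1$, and fix $\delta>0$. For $\epsilon=1/10$, no scheme with polynomial preparation has lookup time $O(n^{1+\gamma-\delta})$ on all packing ULPs with $C_A\le n^{\gamma_A}$ and $C_b\le n^{\gamma_b}$. This holds even for the all-ones objective.*

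**Proof:** We may assume $\delta<\gamma$. Given an $m\times m$ Boolean matrix $B$, choose an integer $s$ such that $n=2m^2/s$ satisfies $s=\Theta(n^{\gamma-\delta/2})$. Then $s=o(m)$, and by padding we may assume that $s$ divides $m$. Let
$$C_A=\lfloor n^{\gamma_A}\rfloor,\qquad C_b=\lfloor n^{\gamma_b}\rfloor,\qquad h=C/s=\Theta(n^{\delta/2}).$$

In every constraint, the nonzero coefficients range over $[1,C_A]$ and the right hand side over $[C_A,C]$. By scaling, a scenario can give a constraint with 0/1 coefficients any capacity in $[1,C]$. Given the capacities, we can answer a probe in constant time.

Split the rows of $B$ into groups of size $s$, and likewise its columns. There is a variable $x_{I,j}$ for each row group $I$ and each column $j$. For a query $(u,v)$, we use the following constraints.

- For each row $i$, in group $I$, and each column group $J$, the sum $\sum_{j\in J}B_{ij}x_{I,j}$ is at most 1 if $u_i=1$, and at most $C$ otherwise.
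- Each variable is at most $h$ if it is *active*, and at most 1 otherwise. Initially, $x_{I,j}$ is active if and only if $v_j=1$.

Call $x_{I,j}$ *blocked* if $u_iB_{ij}=1$ for some $i\in I$. The answer to the query is 1 exactly when some active variable is blocked.

Let $Z$ be the set of active variables that are not blocked. In a feasible solution, only members of $Z$ can exceed 1. Setting all of them to $h$, and the rest to zero, is feasible. So if $|Z|\ge20n/h$, then in any $\epsilon$-approximation at least $|Z|/1.1-n/h\ge0.85|Z|$ variables exceed 1.

Run $k=\Theta(\log m)$ independent lookups. With probability at least $1-m^{-3}$, at least $0.6k$ of them succeed. Deactivate every variable that exceeds 1 in more than $0.4k$ outputs. All these variables belong to $Z$. A member of $Z$ that stays active is at most 1 in at least a third of the successful outputs. Hence, if $|Z|\ge20n/h$, at most $0.45|Z|$ members stay active.

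After $O(\log m)$ such rounds, $|Z|<20n/h$ and no blocked variable has been deactivated. Now test $\lceil20n/h\rceil$ active variables directly, or all of them if fewer remain, in time $O(s)$ each. This finds a blocked active variable if there is one.

Since $n^{1+\gamma-\delta}=\Theta(ns/h)=\Theta(m^2/h)$, a query takes expected time $O(m^2h^{-1}\log^2m)=m^{2-\Omega(1)}$. Answer $m$ queries in this way, and stop at ten times the bound on the expected total time. The error probability is below $1/3$, which contradicts the conjecture. □

Finally, three restrictions in Theorem 1 cannot be dropped. The arguments are of a standard kind, and the first has analogues in [1, 6].

**Theorem 4.** *In each of the following settings, there are uncertain programs of size $n$, with certain $b$ and $p$, on which every lookup needs $\Omega(n^2)$ expected probes in some scenario.*

1. *Packing ULPs with $C=4$ and $\epsilon=1$, if the output must be feasible with probability 1.*
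2. *Linear programs in which the certain matrix entries may be negative and the uncertain ones lie in $[1,C]$, for any $C>1$ and $\epsilon>0$.*
3. *Packing programs with integer variables, for any spread $C>1$ and any $\epsilon>0$.*

**Proof:** In the first two parts, $i$ and $j$ range up to $d=\lfloor(n-1)/2\rfloor$.

(1) Maximize $|x|$ subject to $x\le\mathbf 1$ and $\sum_ja_{ij}x_j\le d$, with $a_{ij}\in[1,4]$. In the all-ones scenario, $OPT=d$. A run with fewer than $d^2/8$ probes reads fewer than $d/8$ entries of some row. Its output must remain feasible when the other entries of that row equal 4. So $4(|x|-d/8)\le d$, which gives $|x|<d/2$, and the run fails.

(2) Maximize $t$ subject to $t\le1$, $t-x_j\le0$, and $\sum_ja_{ij}x_j-dt\le0$. In the all-ones scenario, $OPT=1$. Raising any one entry to $C$ forces $t=0$. So the probability of returning $t>0$ is at least $2/3$ before the change and at most $1/3$ after it. In the all-ones scenario, each of the $d^2$ entries is therefore probed with probability at least $1/3$.

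(3) Maximize $|x|$ over integer $x\ge0$ subject to $Ax\le\mathbf 1$, with $A\in[1,C]^{n\times n}$. Let $A'$ have one entry $C$ in each column, at independent uniform positions, and ones elsewhere. Obtain $A$ by resetting this entry to 1 in a uniform column $J$. The only $\epsilon$-approximation is the $J$th unit vector.

Run a deterministic algorithm with $T$ distinct probes on $A'$. Each of its first $n/2$ probes in a column finds the entry $C$ with probability at most $2/n$, and at most $2T/n$ columns receive more probes. So it finds at most $4T/n$ such entries in expectation. Unless it finds the one in column $J$, it behaves identically on $A$.

Since $J$ is independent of $A'$, the algorithm succeeds on $A$ with probability at most $4T/n^2+1/n$. Truncating a randomized lookup and fixing its random choices, as in Theorem 2, completes the proof. □

## 4 Practical Considerations

The preparation in Theorem 1 stores one feasible solution and two sorted copies of the pessimistic matrix $U$. Since the lookup also returns a dual solution, it applies to covering programs, whose demands may then be entirely unknown. For example, take a set system with $n$ elements and $n$ sets of fixed positive costs. After one preparation, a fractional cover of any requested subset of the elements, within a factor $1+\epsilon\le2$ of optimal, can be found in expected time $O(n\log n/\epsilon^2)$.

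For $\epsilon\le1$, the algorithm never uses $\underline A$, $\overline b$ or $C$, and its correctness proof needs only $M\le U$. If the optimistic ends of the intervals were misjudged, the lookup remains correct, and its running time is governed by the true spread.

The method saves time only when coefficients can be read on demand and the matrix has many more than $Cn\log n/\epsilon^2$ nonzero entries. We have not optimized the constants, analyzed finite precision, or run experiments.

## 5 Conclusions

Unrestricted changes within the intervals rule out small tables of backup plans, but they still allow a fast response. For packing programs, uncertainty in the objective costs nothing. Uncertainty in the matrix costs a linear factor, and Corollary 1 determines the lookup time up to a constant in its stated ranges. Under the OMv conjecture, polynomially large uncertainty in the right hand side costs essentially the same, and the two factors multiply.

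Some questions remain open. Theorem 2 does not cover spreads close to 1, or ratios within a constant factor of $C$, where a single pessimistic solution begins to compete. What is the trade-off there? And does Theorem 1 extend to programs with both packing and covering constraints, if small violations are allowed?
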